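# Reweighting the Univariate Losses for Average Precision: The Best Guarantees of Convex Surrogates

Claude

*Autonomous unpublished manuscript*

## Abstract

Average precision (AP) is a standard measure in multi-label ranking and retrieval. It is commonly optimized by fitting one score per label with a convex surrogate and then sorting the scores. It has been known since 2012 that no such surrogate is consistent for AP. However, this result leaves open how much of the optimal AP a convex surrogate can guarantee. In this paper, we answer the question up to absolute constants. With $c$ labels, the best approximation ratio is $\Theta(\log c)$. When the optimal AP is at least $a$ and $c$ is large, the best guarantee is $\Theta(a/\log(e/a))$. The impossibility results cover every convex surrogate with one score per label. The guarantees are attained by univariate losses that reweight each relevant label according to its rank among the relevant labels, and they come with regret and generalization bounds. Moreover, we show that the usual univariate, pairwise and softmax losses are polynomially worse. Up to logarithmic factors, their best ratio is $c^{1/4}$ and their best guarantee is $a^{3/2}$.

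## 1 Introduction

In Multi-Label Ranking (MLR), each instance has a set of relevant labels, and a predictor should place them before the irrelevant ones. The same problem arises in retrieval, with documents in place of labels. Average precision (AP) is one of the most widely reported measures in both settings. Since it is discontinuous, a common practice is to learn one score per label by minimizing a convex surrogate loss, and to sort the labels by score.

Theoretically, this practice has a known defect. Calauzènes, Usunier and Gallinari [1] proved that no convex surrogate of this kind is consistent for AP. Consistency can be recovered with $\Theta(c^2)$ outputs, where $c$ is the number of labels, but prediction then becomes a quadratic assignment problem [2, 3]. These results are qualitative. They do not tell whether a convex surrogate must lose a small fraction of the optimal AP or nearly all of it, nor which surrogate loses least. To our knowledge, the following question has remained open.

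> How much of the optimal AP can a convex surrogate with one score per label guarantee, and which surrogate attains this guarantee?

Our starting point is an idea of Wu, Li, Xu and Zhu [4], who studied the ranking loss. They treat the penalties of a univariate loss as design parameters, give up consistency, and choose the penalties so that the surrogate controls the target measure with a small dependence on $c$. This view suits AP, for which consistency is unavailable in any case.

We carry it out in two steps. First, we optimize penalties that depend on the number $s$ of relevant labels, as those of [4] do. The best choices are $s^{-1/3}$ and $s^{-1/2}$, depending on the criterion, and they still lose a polynomial factor. Pairwise losses do no better. Second, we let the penalty also depend on the rank $i$ of a label among the relevant ones. The penalty $i^\theta/s$ keeps the loss convex and reduces the factor to a logarithm, which we prove to be optimal among all convex surrogates. Table 1 summarizes the results.

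**Table 1.** Main results. The ratio is the worst-case quotient of optimal and attained AP. The guarantee is the worst attained AP when the optimum is at least $a$, for large $c$. The notation $\tilde\Theta$ hides a factor logarithmic in $c$ or in $1/a$, respectively.

| Surrogates | Best ratio | Attained by | Best guarantee | Attained by | Cost per example |
|---|---|---|---|---|---|
| univariate, pairwise, softmax | $\tilde\Theta(c^{1/4})$ | $s^{-1/3}$ | $\tilde\Theta(a^{3/2})$ | $s^{-1/2}$ | $O(c)$ |
| all convex surrogates | $\Theta(\log c)$ | $i/s$ | $\Theta(a/\log(e/a))$ | $i^\theta/s$ | $O(c+s\log s)$ |

Technically, the guarantees for rank-dependent penalties follow from a minimax description of the surrogate risk and an isotonic regression along the predicted ranking. The general impossibility result combines a fixed point argument with a variance bound for randomly perturbed scores. It assumes neither smoothness nor symmetry of the surrogate.

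Section 2 reviews earlier work and Section 3 defines the problem. Section 4 introduces the losses. Section 5 states the results, and Section 6 discusses what remains open. All proofs are in the appendices.

## 2 Related Work

**Consistency.** Reweighted univariate losses can be consistent for the partial ranking loss [5], and [4] gives a necessary condition on their penalties. For AP, [1] rules out convex score-based surrogates. Calauzènes and Usunier [6] further show that, for measures of this kind, optimal score functions can be necessarily discontinuous. Theorem 3 below can be read as a quantitative form of that obstruction. Ramaswamy, Agarwal and Tewari [2] give a consistent surrogate with quadratically many outputs, and show that sorting suffices under a noise condition. We use their expansion of AP over pairs of labels, and we assume no noise condition.

**Guarantees without consistency.** Several convex losses upper bound $1-\mathrm{AP}$ [7, 8]. Such bounds are informative when the minimal surrogate risk is small. Struminsky, Lacoste-Julien and Osokin [9] bound the additive error of inconsistent quadratic surrogates, with an application to AP. Luo, Nie and Ma [10] use the ratio of attained to optimal AP to study sample thresholds under partially revealed labels. We know of no earlier result that determines, or nontrivially bounds from above, the best ratio of a convex score-based surrogate over all distributions.

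We mention that rank-dependent weights appear in ordered weighted losses [11] and in the Lovász hinge [12]. Our penalties are the increments of a supermodular function. The proof of Theorem 1 adapts the duality between separable problems on base polytopes and isotonic regression [13, 14], although it is written without that theory. The generalization step is taken from [15, 16], as in [4].

## 3 Preliminaries

**Notations.** Let $[c]=\{1,\dots,c\}$ and $H_c=\sum_{t=1}^c1/t$. Norms of vectors are Euclidean. A ranking is a bijection $\sigma:[c]\to[c]$, where $\sigma(j)$ is the position of label $j$. It *sorts* $f\in\mathbb R^c$ if $f_j>f_l$ implies $\sigma(j)<\sigma(l)$.

### 3.1 Problem Setting

An example is a pair $(\mathbf x,Y)$, where $\mathbf x\in\mathcal X$ and $Y\subseteq[c]$ is the set of relevant labels. We write $s=|Y|$ and assume $s\ge1$, since AP is otherwise undefined. From $n$ i.i.d. examples, we learn a score function $f:\mathcal X\to\mathbb R^c$ and predict a ranking that sorts $f(\mathbf x)$. Ties may be broken arbitrarily.

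### 3.2 Evaluation Measure

Let $r_1<\dots<r_s$ be the positions of the relevant labels under $\sigma$. Then

$$
\mathrm{AP}(\sigma,Y)=\frac1s\sum_{i=1}^s\frac{i}{r_i}
=\frac1s\sum_{j,l\in Y,\ j\le l}\frac1{\max\{\sigma(j),\sigma(l)\}}. \tag{1}
$$

For a distribution $P$ of $Y$, let $\mathrm{AP}(\sigma,P)=\mathbb E_P\,\mathrm{AP}(\sigma,Y)$ and $\mathrm{AP}^*(P)=\max_\sigma \mathrm{AP}(\sigma,P)$.

### 3.3 Risk and Regret

A *convex surrogate* is a function $L(f,Y)\in[0,\infty)$ that is convex in $f\in\mathbb R^c$. Define

$$
R(f,P)=\mathbb E_PL(f,Y),\qquad R^*(P)=\inf_fR(f,P),\qquad \mathrm{Reg}(f,P)=R(f,P)-R^*(P).
$$

For a score function, $\mathrm{AP}(f)$, $\mathrm{AP}^*$, $R(f)$, $R^*$ and $\mathrm{Reg}(f)$ denote the averages of these quantities over $\mathbf x$, with $P$ the conditional distribution of $Y$.

Call a ranking $\sigma$ *admissible* for $(L,P)$ if $\inf\{R(f,P):\sigma\text{ sorts }f\}=R^*(P)$. These are the rankings that can still be predicted as the surrogate regret tends to zero. Since $L$ is continuous, restricting $f$ to vectors without ties does not change the definition.

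Let $\mathrm{AP}_L(P)$ be the smallest AP of an admissible ranking. Consistency (or calibration) means $\mathrm{AP}_L(P)=\mathrm{AP}^*(P)$ for all $P$. We measure the distance from consistency by

$$
\mathrm{Ratio}(L)=\sup_P\frac{\mathrm{AP}^*(P)}{\mathrm{AP}_L(P)},
\qquad
\Gamma_L(a)=\inf_{P:\ \mathrm{AP}^*(P)\ge a}\mathrm{AP}_L(P)\quad(0<a\le1).
$$

## 4 Methods

### 4.1 Surrogate Losses

We call a convex surrogate *standard* if it has the form

$$
L(f,Y)=\Omega_s(f)+\sum_{j\in Y}u_s(f_j)+\sum_{j\in Y,\ l\notin Y}w_s(f_j-f_l), \tag{2}
$$

where $\Omega_s$ is invariant under permutations of the coordinates, and $u_s$ and $w_s$ are nonincreasing. With a nonincreasing base loss, this class contains the pairwise loss and all four univariate losses of [4]. It also contains the softmax cross-entropy and nonnegative combinations of these losses.

Now fix a base loss $\ell$ and penalties $\beta(i,s)\in[0,1]$ that are nondecreasing in $i$. Let $f_{[1]}\ge\dots\ge f_{[s]}$ be the scores of the relevant labels. We consider

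$$
L_\beta(f,Y)=\sum_{j\notin Y}\ell(-f_j)+\sum_{i=1}^s\Big[\beta(i,s)\,\ell(f_{[i]})+(1-\beta(i,s))\,\ell(-f_{[i]})\Big]. \tag{3}
$$

Two families are of interest:

- the *size-reweighted loss* $L^{\rm size}_\gamma$, with $\beta(i,s)=s^{-\gamma}$ and $0<\gamma<1$;
- the *rank-reweighted loss* $L^{\rm rank}_\theta$, with $\beta(i,s)=i^\theta/s$ and $0<\theta\le1$.

The second family pulls hardest on the relevant label with the lowest score. As $\theta\to0$, its penalty tends to the weight $1/s$ that [4] places on relevant labels.

A simple example shows why some reweighting is needed. Partition the labels into $K$ sets of sizes $2,4,\dots,2^K$, and let $Y$ be one of them, chosen uniformly. All marginals are equal, so for $\beta\equiv1$ every ranking is admissible. Listing the sets by increasing size gives AP at least $1/4$. The reverse order gives at most $2/K$.

### 4.2 Learning Algorithms

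Let $\Phi$ map $\mathcal X$ into a Hilbert space, with $\|\Phi(\mathbf x)\|\le b$. Following [4, 15], let

$$
\mathcal F=\Big\{\mathbf x\mapsto(\langle \mathbf w_j,\Phi(\mathbf x)\rangle)_{j=1}^c:\ \sum_j\|\mathbf w_j\|^2\le\Lambda^2\Big\}.
$$

The algorithm $\mathcal A^{\rm rank}_\theta$ minimizes the empirical risk $\hat R(f)$ of $L^{\rm rank}_\theta$ over $\mathcal F$. One value or subgradient of the loss costs $O(c+s\log s)$, since only the relevant scores are sorted.

## 5 Theoretical Analyses

We first give guarantees for the reweighted losses, and then the matching impossibility results.

### 5.1 Approximation and Generalization Analyses

For $x\in[0,1]$ and $z\in\mathbb R$, write

$$
C(x,z)=x\ell(z)+(1-x)\ell(-z),\qquad C^*(x)=\inf_zC(x,z),\qquad \Delta(z)=\ell(z)-\ell(-z).
$$

The following assumption is in force throughout this subsection.

**Assumption 1 (The base loss).** The function $\ell$ is convex and nonnegative, and $\Delta$ is nonincreasing. There is a nondecreasing $\psi:(0,1)\to\mathbb R$ such that, for all $\eta\in(0,1)$ and $x\in[0,1]$,

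$$
C(\eta,\psi(\eta))=C^*(\eta),\qquad C(x,\psi(\eta))\ge C^*(x)+2(x-\eta)^2 .
$$

This is a strong properness condition [17]. For the logistic loss it holds with $\psi(\eta)=\ln\frac{\eta}{1-\eta}$, by Pinsker's inequality. For the least squares and squared hinge losses it holds with $\psi(\eta)=2\eta-1$, since the excess equals $4(x-\eta)^2$.

For a ranking $\sigma$, define $\mathbf b^\sigma(Y)\in[0,1]^c$ as follows. Its $j$-th coordinate is $\beta(i,s)$ if $j$ is the $i$-th relevant label under $\sigma$, and $0$ if $j\notin Y$.

**Lemma 1 (The properties of the surrogate losses; proof in Appendix A.1).** We have

$$
L_\beta(f,Y)=\max_\sigma\sum_{j=1}^cC\big(b^\sigma_j(Y),f_j\big),
$$

and every $\sigma$ that sorts $f$ attains the maximum. In particular, $L_\beta$ is a convex surrogate. The loss $L^{\rm size}_\gamma$ is standard.

Next, we connect the rank-dependent penalties with AP. Let $d^\sigma_j=\sigma(j)^{-\theta}$ and $\mathrm{AP}_\theta(\sigma,Y)=\frac1s\sum_i(i/r_i)^\theta$.

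**Lemma 2 (The relationship between AP and the penalties; proof in Appendix A.1).** Let $\beta(i,s)=i^\theta/s$. For all rankings $\sigma$ and $\tau$,

$$
\mathrm{AP}(\sigma,Y)\le \mathrm{AP}_\theta(\sigma,Y)\le \mathrm{AP}(\sigma,Y)^\theta,
\qquad
\mathrm{AP}_\theta(\sigma,Y)=\langle \mathbf b^\sigma(Y),\mathbf d^\sigma\rangle\le\langle \mathbf b^\tau(Y),\mathbf d^\sigma\rangle .
$$

Our main positive result uses the constants $Z_\theta=\sum_{t=1}^ct^{-2\theta}$ and $M_\theta=\min\{H_c,\,1/(1-\theta)\}$, with $M_1=H_c$.

**Theorem 1 (Regret bound of $L^{\rm rank}_\theta$; proof in Appendix A.2).** For every $P$, every $f\in\mathbb R^c$ and every $\sigma$ that sorts $f$,

$$
M_\theta\,\mathrm{AP}(\sigma,P)^\theta\ \ge\ \mathrm{AP}^*(P)-\sqrt{Z_\theta\,\mathrm{Reg}(f,P)/2}.
$$

The same inequality holds for a score function, with $\mathrm{AP}(f)$, $\mathrm{AP}^*$ and $\mathrm{Reg}(f)$.

For $\theta=1$, this gives $\mathrm{AP}(f)\ge(\mathrm{AP}^*-\sqrt{\mathrm{Reg}(f)})/H_c$. For $1/2<\theta<1$, both constants are bounded independently of $c$.

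**Corollary 1 (Approximation guarantees of $L^{\rm rank}_\theta$).** We have $\mathrm{Ratio}(L_1^{\rm rank})\le H_c$. For $a\in(0,1]$, let $\theta=\ln(e/a)/(1+\ln(e/a))$. Then, for every $c$,

$$
\Gamma_{L^{\rm rank}_\theta}(a)\ge\frac{a}{4e\ln(e/a)} .
$$

**Corollary 2 (Learning guarantee of $\mathcal A^{\rm rank}_\theta$).** Suppose that $\ell$ is $\rho$-Lipschitz and is at most $B$ on $[-\Lambda b,\Lambda b]$. With probability at least $1-\delta$, every $f\in\mathcal F$ satisfies

$$
M_\theta\,\mathrm{AP}(f)^\theta\ge \mathrm{AP}^*-\Bigg[\frac{Z_\theta}2\Bigg(\hat R(f)-R^*+\frac{2\sqrt2\,\rho c\Lambda b}{\sqrt n}+3cB\sqrt{\frac{\ln(2/\delta)}{2n}}\Bigg)\Bigg]^{1/2}.
$$

Both corollaries are proved in Appendix A.3. Finally, we turn to penalties that depend only on $s$.

**Theorem 2 (Approximation guarantees of $L^{\rm size}_\gamma$; proof in Appendix A.4).** For all $c$ and all $a\in(0,1]$,

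$$
\mathrm{Ratio}(L^{\rm size}_{1/3})\le5\,c^{1/4}H_c^{3/4},
\qquad
\Gamma_{L^{\rm size}_{1/2}}(a)\ge\frac{a^{3/2}}{64\sqrt{\ln(e/a)}} .
$$

### 5.2 Inconsistency Analyses

The next theorem applies to every convex surrogate, including those that are nonsmooth or that treat different labels differently.

**Theorem 3 (Limit of all convex surrogates; proof in Appendix B.1).** Let $1\le K\le c$ and $s=\lfloor c/K\rfloor$. For every convex surrogate $L$, there is a distribution $P$ such that

$$
\mathrm{AP}^*(P)\ge\frac{H_K}{2K},
\qquad
\mathrm{AP}_L(P)\le\frac{\big(2\sqrt c+\sqrt{3KH_c}\big)^2}{2sK^2}.
$$

Together with Corollary 1, it answers the question of Section 1.

**Corollary 3 (The best convex surrogates; proof in Appendix B.3).** With $L$ ranging over all convex surrogates,

$$
\Big(\frac14-o(1)\Big)\ln c\ \le\ \inf_L\mathrm{Ratio}(L)\ \le\ 1+\ln c .
$$

Moreover, whenever $H_c^2/c\le a\le1$,

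$$
\frac{a}{4e\ln(e/a)}\ \le\ \sup_L\Gamma_L(a)\ \le\ \frac{132\,a}{\ln(e/a)} .
$$

We further show that no standard surrogate comes close to these guarantees.

**Theorem 4 (Limit of standard surrogates; proof in Appendix B.2).** Let $k\ge8$ be an integer and let $c\ge4k^4H_c$. There is a distribution $P$ such that $\mathrm{AP}^*(P)\ge k^{-2}$, while $\mathrm{AP}_L(P)\le39k^{-3}$ for every standard surrogate $L$.

**Corollary 4 (The best standard surrogates; proof in Appendix B.3).** Every standard surrogate satisfies $\mathrm{Ratio}(L)=\Omega((c/\ln c)^{1/4})$, with an absolute constant. It also satisfies $\Gamma_L(a)\le512\,a^{3/2}$ whenever $2\sqrt{H_c/c}\le a\le1$. Hence the exponents $1/4$ and $3/2$ in Theorem 2 are optimal in this class.

All label sets in the proof of Theorem 4 have the same size, so reweighting by size has no effect there. Standard losses prefer labels that are relevant more often, whereas AP also rewards labels that are relevant together. The rank-dependent penalty responds to this, because it grows with the number of relevant labels placed earlier.

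## 6 Conclusion and Discussion

This paper determines, up to absolute constants, how much of the optimal AP a convex score-based surrogate can guarantee. A logarithmic factor must be lost, and a univariate loss with rank-dependent penalties loses no more. The usual univariate, pairwise and softmax losses lose a polynomial factor, whose exponent we identify.

Some questions remain. The leading constant of the best ratio lies between $1/4$ and $1$, and the bounds for standard surrogates differ by logarithmic factors. The optimal guarantee at level $a$ uses a value of $\theta$ that depends on $a$, and we do not know whether one surrogate can be optimal at all levels. Bounds up to constants also do not describe $1-\mathrm{AP}$ when the optimal AP is close to one. Finally, all results here are worst-case statements, and we have not evaluated the new losses empirically.

## Appendix A. Approximation and Generalization Analyses

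### A.1 Proof of Lemmas 1 and 2

*Proof of Lemma 1.* We have $C(x,z)=\ell(-z)+x\Delta(z)$. Along a ranking that sorts $f$, the values $\Delta(f_j)$ are nondecreasing. The penalties $\beta(i,s)$ are also nondecreasing in $i$. By the rearrangement inequality, such a ranking maximizes $\sum_jb_j^\sigma(Y)\Delta(f_j)$, and the resulting value of the sum is (3). Thus $L_\beta$ is a maximum of nonnegative convex functions. The loss $L^{\rm size}_\gamma$ has the form (2) with $\Omega_s(f)=\sum_j\ell(-f_j)$, $u_s=s^{-\gamma}\Delta$ and $w_s=0$. ∎

*Proof of Lemma 2.* The first two inequalities follow from $i/r_i\le1$ and Jensen's inequality. The identity follows from the definitions. On $Y$, the vector $\mathbf b^\tau(Y)$ is a permutation of $\mathbf b^\sigma(Y)$, and the latter is ordered oppositely to $\mathbf d^\sigma$. The rearrangement inequality gives the last claim. ∎

### A.2 Proof of Theorem 1

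**Step 1: the minimal risk.** Let $\mathbf g^\tau=\mathbb E_P\mathbf b^\tau(Y)$, and let $\mathcal K\subseteq[0,1]^c$ be the convex hull of these vectors over all rankings $\tau$. A ranking that sorts $f$ attains the maximum in Lemma 1 for every $Y$ simultaneously. Hence

$$
R(f,P)=\max_{\mathbf m\in\mathcal K}\sum_jC(m_j,f_j)=\sum_jC(g_j^\sigma,f_j)\quad\text{whenever $\sigma$ sorts $f$.} \tag{4}
$$

The sum is affine in $\mathbf m$ and is convex and continuous in $f$, and $\mathcal K$ is compact and convex. Sion's minimax theorem therefore allows us to exchange $\inf_f$ and $\max_{\mathbf m}$. The function $C^*$ is upper semicontinuous, being an infimum of affine functions. So there is $\boldsymbol\mu\in\mathcal K$ with

$$
R^*(P)=\sum_jC^*(\mu_j).
$$

**Step 2: isotonic regression.** Fix $f$ and a ranking $\sigma$ that sorts it. Rename the labels so that $\sigma$ is the identity, and write $\mathbf g=\mathbf g^\sigma$. Let $G_t=\sum_{j\le t}g_j$, let $\bar G$ be the least concave majorant of $G$ on $\{0,\dots,c\}$, and put $h_t=\bar G_t-\bar G_{t-1}$.

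The vector $\mathbf h$ is nonincreasing. The points where $\bar G=G$ include $0$ and $c$, and they divide $[c]$ into consecutive blocks. On each block, $\mathbf h$ is constant and equals the average of $\mathbf g$. In particular, $\mathbf h\in[0,1]^c$. We claim that

$$
2\|\mathbf h-\boldsymbol\mu\|^2\le \mathrm{Reg}(f,P). \tag{5}
$$

Summation by parts gives

$$
\sum_t(g_t-h_t)\Delta(f_t)=\sum_{t<c}(\bar G_t-G_t)\big(\Delta(f_{t+1})-\Delta(f_t)\big)\ge0 .
$$

By (4), it follows that $R(f,P)\ge\sum_tC(h_t,f_t)\ge\sum_tC^*(h_t)$.

For $0<\epsilon<1/2$, let $\eta_t=(1-2\epsilon)h_t+\epsilon$ and $f'_t=\psi(\eta_t)$. The vector $f'$ is sorted by $\sigma$ and is constant on the blocks. Also, $C(\eta_t,z)\ge(1-2\epsilon)C(h_t,z)$ because $\ell\ge0$. Assumption 1 and (4) give

$$
R^*(P)+2\|\boldsymbol\eta-\boldsymbol\mu\|^2\le\sum_tC(\mu_t,f_t')\le\sum_tC(g_t,f'_t)=\sum_tC(h_t,f'_t)\le\frac{\sum_tC^*(\eta_t)}{1-2\epsilon}.
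$$

Let $\epsilon\to0$. By upper semicontinuity,

$$
R^*(P)+2\|\mathbf h-\boldsymbol\mu\|^2\le\sum_tC^*(h_t)\le R(f,P),
$$

which proves (5).

**Step 3: the loss inside a block.** Consider a block $\{p+1,\dots,q\}$. Since $t^{-\theta}$ is decreasing,

$$
\frac1{q-p}\sum_{t=p+1}^qt^{-\theta}\le\frac1q\sum_{t=1}^qt^{-\theta}\le M_\theta\,q^{-\theta}.
$$

The last step uses $q^{\theta-1}t^{-\theta}\le1/t$ for the bound $H_c$, and an integral comparison for the bound $1/(1-\theta)$. Since $\mathbf g\ge0$ and $\mathbf h$ is its average on the block,

$$
\sum_{t=p+1}^qh_tt^{-\theta}\le M_\theta\,q^{-\theta}\sum_{t=p+1}^qg_t\le M_\theta\sum_{t=p+1}^qg_tt^{-\theta}.
$$

Summing over the blocks, and using Lemma 2 and Jensen's inequality, we get

$$
\langle\mathbf h,\mathbf d^\sigma\rangle\le M_\theta\,\mathbb E_P\,\mathrm{AP}_\theta(\sigma,Y)\le M_\theta\,\mathrm{AP}(\sigma,P)^\theta. \tag{6}
$$

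**Step 4: comparison with the optimum.** Let $\sigma^*$ maximize AP. By Lemma 2, $\langle\mathbf g^\tau,\mathbf d^{\sigma^*}\rangle\ge \mathrm{AP}^*(P)$ for every $\tau$, so the same holds for $\boldsymbol\mu\in\mathcal K$. Since $\sigma$ sorts $\mathbf h$, the rearrangement and Cauchy–Schwarz inequalities give

$$
\langle\mathbf h,\mathbf d^\sigma\rangle\ge\langle\mathbf h,\mathbf d^{\sigma^*}\rangle\ge \mathrm{AP}^*(P)-\sqrt{Z_\theta}\,\|\mathbf h-\boldsymbol\mu\| .
$$

Combining this with (5) and (6) proves the first statement. The second follows by averaging over $\mathbf x$ and applying Jensen's inequality to the $\theta$-th power and to the square root. ∎

### A.3 Proof of Corollaries 1 and 2

*Proof of Corollary 1.* An admissible ranking sorts vectors of arbitrarily small regret. Theorem 1 therefore gives $\mathrm{AP}_L(P)\ge(\mathrm{AP}^*(P)/M_\theta)^{1/\theta}$. Taking $\theta=1$ proves the ratio bound.

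Now let $u=\ln(e/a)\ge1$ and $\theta=u/(u+1)$. Then $M_\theta\le u+1$, $a^{1/u}\ge1/e$ and $(u+1)^{1/u}\le2$. Hence

$$
\Gamma_L(a)\ge\Big(\frac a{u+1}\Big)^{1+1/u}\ge\frac a{2e(u+1)}\ge\frac a{4eu}. \qquad ∎
$$

*Proof of Corollary 2.* We use the following result of [15], restated as Theorem A.1 in [4]. Suppose that a nonnegative loss is $\lambda$-Lipschitz in the score vector and is bounded by $M$ on $\mathcal F$. Then, with probability at least $1-\delta$, all $f\in\mathcal F$ satisfy

$$
R(f)\le\hat R(f)+2\sqrt2\,\lambda\sqrt{c\Lambda^2b^2/n}+3M\sqrt{\ln(2/\delta)/(2n)} .
$$

By Lemma 1, we may take $\lambda=\rho\sqrt c$ and $M=cB$. Substituting the resulting bound on $\mathrm{Reg}(f)$ into Theorem 1 completes the proof. ∎

### A.4 Proof of Theorem 2

Let $\phi_j=\mathbb E_P[s^{-\gamma}\mathbf 1\{j\in Y\}]$, so that $R(f,P)=\sum_jC(\phi_j,f_j)$ and $R^*(P)=\sum_jC^*(\phi_j)$.

**Step 1: admissible rankings sort $\boldsymbol\phi$.** Suppose that $\phi_j>\phi_l$ and $f_j\le f_l$, and let $\eta=(\phi_j+\phi_l)/2\in(0,1)$. Since $\Delta$ is nonincreasing,

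$$
C(\phi_j,f_j)+C(\phi_l,f_l)\ge C(\eta,f_j)+C(\eta,f_l)\ge2C^*(\eta)=C(\phi_j,\psi(\eta))+C(\phi_l,\psi(\eta)).
$$

Assumption 1 then gives $\mathrm{Reg}(f,P)\ge(\phi_j-\phi_l)^2$. So a ranking that places $l$ before $j$ is not admissible.

**Step 2: a comparison inequality.** Fix an admissible $\sigma$ and an optimal $\sigma^*$. Write $\alpha=\mathrm{AP}(\sigma,P)$, and let $\phi_{(t)}$ be the $t$-th largest coordinate of $\boldsymbol\phi$. For an integer $m\ge1$, call $j$ *demoted* if $\sigma(j)>m\sigma^*(j)$.

Expand $\mathrm{AP}(\sigma^*,Y)$ over pairs as in (1). The pairs without a demoted label contribute at most $m\,\mathrm{AP}(\sigma,Y)$. The pairs that contain a given $j\in Y$ contribute at most

$$
\frac1s\sum_{l\in Y}\sigma^*(j)^{\gamma-1}\sigma^*(l)^{-\gamma}\le\frac{s^{-\gamma}}{1-\gamma}\,\sigma^*(j)^{\gamma-1}.
$$

If $j$ is demoted and $\sigma^*(j)=t$, then $mt<c$ and $\phi_j\le\phi_{(mt)}$. Taking expectations gives

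$$
\mathrm{AP}^*(P)\le m\alpha+\frac1{1-\gamma}\sum_{t:\,mt\le c}\phi_{(mt)}\,t^{\gamma-1}. \tag{7}
$$

**Step 3: the case $\gamma=1/3$.** Let $X$ be the number of relevant labels in the first $N$ positions of $\sigma$. By (1), $\mathrm{AP}(\sigma,Y)\ge X(X+1)/(2sN)$. Hence $\mathbb E[X^2/s]\le2\alpha N$ and $\mathbb E[X/s]\le\alpha N$. Taking $N=c$ also gives $\mathbb E s\le2\alpha c$. By Hölder's inequality,

$$
N\phi_{(N)}\le\mathbb E[Xs^{-1/3}]\le\big(\mathbb E[X^2/s]\ \mathbb E[X/s]\ \mathbb Es\big)^{1/3}\le\alpha\,(4N^2c)^{1/3}.
$$

Substituting into (7), we obtain

$$
\mathrm{AP}^*(P)/\alpha\le m+\tfrac32(4c/m)^{1/3}H_c .
$$

With $m=\lceil(cH_c^3)^{1/4}\rceil$, the right side is at most $5(cH_c^3)^{1/4}$.

**Step 4: the case $\gamma=1/2$.** Let $u=\ln(e/\alpha)$ and

$$
T=\sum_t\phi_{(t)}t^{-1/2}=\mathbb E\Big[s^{-1/2}\sum_{i=1}^sr_i^{-1/2}\Big].
$$

Each of the $m$ terms of the first sum with index in $(m(t-1),mt]$ is at least $\phi_{(mt)}(mt)^{-1/2}$. Thus (7) gives $\mathrm{AP}^*(P)\le m\alpha+2T/\sqrt m$.

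To bound $T$, split the second sum at $i=\alpha s$. Since $r_i\ge i$, the indices $i\le\alpha s$ contribute at most $2\sqrt\alpha$. For the other indices, $\sum_{\alpha s<i\le s}1/i\le u$, and the Cauchy–Schwarz inequality gives

$$
s^{-1/2}\sum_{i>\alpha s}(i/r_i)^{1/2}\,i^{-1/2}\le\sqrt{u\,\mathrm{AP}(\sigma,Y)} .
$$

Hence $T\le3\sqrt{\alpha u}$. Choosing $m=\lceil(u/\alpha)^{1/3}\rceil$ yields $\mathrm{AP}^*(P)\le8(\alpha^2u)^{1/3}$.

Suppose that $\mathrm{AP}^*(P)\ge a$. Then $a^3\le512\alpha^2u$. Since $\alpha u\le1$, we get $\alpha\ge a^3/512$, and therefore $u\le8\ln(e/a)$. It follows that $\alpha^2\ge a^3/(4096\ln(e/a))$. ∎

## Appendix B. Inconsistency Analyses

### B.1 Proof of Theorem 3

Fix disjoint sets $Y_1,\dots,Y_K\subseteq[c]$ of size $s$. We identify a probability vector $p$ on $[K]$ with the distribution that selects $Y_k$ with probability $p_k$. Write

$$
\xi=\frac{(2\sqrt c+\sqrt{3KH_c})^2}{2sK^2}.
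$$

The following lemma shows that independently perturbed scores cannot serve all of these sets well.

**Lemma B.1 (One set is always ranked poorly).** Let $V_1,\dots,V_c$ be independent random scores with densities, and let $\sigma$ sort them. Then $\min_k\mathbb E\,\mathrm{AP}(\sigma,Y_k)\le\xi$.

*Proof.* Let $T_k=\sum_{j\in Y_k}\sigma(j)^{-1/2}$ and $U_k=\sum_{j\in Y_k}\sigma(j)^{-1}$. Replacing the maximum in (1) by the geometric mean gives

$$
\mathrm{AP}(\sigma,Y_k)\le\frac{T_k^2+U_k}{2s}.
$$

Moreover, $\sum_kT_k\le2\sqrt c$ and $\sum_kU_k\le H_c$.

The Efron–Stein inequality states that a function $F$ of independent variables satisfies $\operatorname{Var}F\le\frac12\sum_j\mathbb E(F-F^{(j)})^2$, where $F^{(j)}$ is obtained by resampling the $j$-th variable.

Resampling $V_j$ moves label $j$ from a position $r$ to a position $r'$ and shifts the labels in between by one. Let $\delta=|r^{-1/2}-r'^{-1/2}|$. The term of label $j$ changes by $\delta$ in one direction. The terms of the shifted labels change in the opposite direction, by $\delta$ in total. Therefore

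$$
\sum_k\big(T_k-T_k^{(j)}\big)^2\le2\delta^2\le2\Big(\frac1r+\frac1{r'}\Big).
$$

Both $r$ and $r'$ have the distribution of $\sigma(j)$, and $\sum_j1/\sigma(j)=H_c$. Hence $\sum_k\operatorname{Var}T_k\le2H_c$.

Let $v_k=\operatorname{Var}T_k+\mathbb EU_k$, so that $\sum_kv_k\le3H_c$. Then

$$
\sum_k\sqrt{2s\,\mathbb E\,\mathrm{AP}(\sigma,Y_k)}\le\sum_k\big(\mathbb ET_k+\sqrt{v_k}\big)\le2\sqrt c+\sqrt{3KH_c}.
$$

The smallest term on the left is at most the average, which proves the lemma. ∎

*Proof of Theorem 3.* **Step 1: the optimum is large for every $p$.** List the sets one after another in a uniformly random order, followed by the unused labels. The set in the $t$-th place lies within the first $ts$ positions, so its AP is at least $1/(2t)$. Averaging over the order gives $\mathrm{AP}^*(p)\ge H_K/(2K)$.

**Step 2: a fixed point.** For an integer $\nu\ge1$, let

$$
F_\nu(p)=\arg\min_f\big\{R(f,p)+\|f\|^2/\nu\big\}.
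$$

The minimizer is unique and satisfies $\|F_\nu(p)\|^2\le\nu\max_kL(0,Y_k)$. The objective is jointly continuous in $(f,p)$, so $F_\nu$ is continuous.

Let $\boldsymbol\zeta$ be uniform on $[0,\epsilon_\nu]^c$. By uniform continuity on compact sets, we can choose $\epsilon_\nu>0$ so small that adding $\boldsymbol\zeta$ to any $F_\nu(p)$ changes each $L(\cdot,Y_k)$ by at most $1/\nu$.

Let $A_k(p)$ be the expected AP on $Y_k$ of the ranking that sorts $F_\nu(p)+\boldsymbol\zeta$. The distribution of this vector is continuous in $p$ in total variation, so $A_k$ is continuous. Map $p$ to the set of probability vectors supported on $\arg\min_kA_k(p)$. This correspondence on the simplex has nonempty convex values and a closed graph. By Kakutani's theorem, it has a fixed point $p^\nu$. Lemma B.1 gives

$$
\sum_kp^\nu_kA_k(p^\nu)=\min_kA_k(p^\nu)\le\xi .
$$

Thus some realization $f^\nu$ of $F_\nu(p^\nu)+\boldsymbol\zeta$ is sorted by a ranking $\sigma^\nu$ with $\mathrm{AP}(\sigma^\nu,p^\nu)\le\xi$.

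**Step 3: passing to the limit.** Take a subsequence along which $p^\nu\to p$ and $\sigma^\nu=\sigma$ is constant. Then $\mathrm{AP}(\sigma,p)\le\xi$. For every fixed $f$,

$$
R(f^\nu,p^\nu)\le R(f,p^\nu)+(\|f\|^2+1)/\nu,
$$

so $\limsup_\nu R(f^\nu,p^\nu)\le R^*(p)$. Since $L\ge0$, for large $\nu$ we also have

$$
R(f^\nu,p)\le\Big(\max_{k:\,p_k>0}\frac{p_k}{p^\nu_k}\Big)R(f^\nu,p^\nu),
$$

and the factor in parentheses tends to one. Hence $R(f^\nu,p)\to R^*(p)$. So $\sigma$ is admissible for $(L,p)$, and $\mathrm{AP}_L(p)\le\xi$. ∎

### B.2 Proof of Theorem 4

Let $s=k\lceil H_c\rceil$ and $p=k^{-2}$. Partition the labels into groups $I_1,I_2,I_3$ with $|I_1|=s$ and $|I_2|=ks$. Since $c\ge2k^3s$, we have $|I_3|\ge k^3s$. Define $P$ as follows.

- With probability $p$, let $Y=I_1$.
- Otherwise, let $Y$ be the union of a uniform subset of $I_2$ of size $4s/k$ and an independent uniform subset of $I_3$ of size $s-4s/k$.

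Always $|Y|=s$. Placing $I_1$ first shows that $\mathrm{AP}^*(P)\ge k^{-2}$.

**Step 1: a ranking that places all of $I_2$ before all of $I_1$ has AP at most $39k^{-3}$.** Such a ranking has AP at most $1/k$ on $Y=I_1$. The first case thus contributes at most $k^{-3}$.

Condition on the second case, and let $\pi_t$ be the probability that the label in position $t$ is relevant. It equals $0$ on $I_1$ and $4/k^2$ on $I_2$, and it is at most $k^{-3}$ on $I_3$. Since $\sum_t\pi_t=s$, we get $\|\boldsymbol\pi\|^2\le17s/k^3$. Two distinct positions $t,t'$ are both relevant with probability at most $\pi_t\pi_{t'}$. By (1), the conditional AP is at most

$$
\frac1s\sum_t\frac{\pi_t}t+\frac1s\sum_t\pi_t\Big(\frac1t\sum_{t'\le t}\pi_{t'}\Big)
\le\frac{4H_c}{k^2s}+\frac{2\|\boldsymbol\pi\|^2}s\le\frac{38}{k^3}.
$$

Here we used the Cauchy–Schwarz inequality and Hardy's inequality, which states that the running averages of a sequence have Euclidean norm at most twice that of the sequence.

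**Step 2: some ranking of this kind is admissible.** Let $L$ have the form (2), and omit the subscript $s$. Let $f$ be the unique minimizer of $R(f,P)+\|f\|^2/\nu$. This objective is invariant under permutations within the groups, so $f$ takes constant values $z_1,z_2,z_3$ on them. We claim that $z_1\le z_2$.

Suppose that $z_1>z_2$, and exchange the scores of some $i\in I_1$ and $j\in I_2$. The regularizer and $\Omega$ do not change. We have $P(i\in Y)=p$ and $P(j\in Y)=4p(1-p)\ge3p$. Since $u$ and $w$ are nonincreasing, neither the univariate part nor the total contribution of the pair $\{i,j\}$ increases.

Write $\omega_{ll'}=P(l\in Y,\ l'\notin Y)$. Each third label $l$ changes the pairwise part by

$$
(\omega_{jl}-\omega_{il})\big[w(z_1-f_l)-w(z_2-f_l)\big]+(\omega_{lj}-\omega_{li})\big[w(f_l-z_1)-w(f_l-z_2)\big]. \tag{8}
$$

The first bracket is nonpositive and the second is nonnegative. Let $D=w(0)-w(z_1-z_2)\ge0$.

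For every third label $l$, we have $\omega_{il}\le p$ and $\omega_{jl}\ge3p(1-4/k^2)\ge2p$. So the first term of (8) is always nonpositive. For each of the $ks-1$ labels in $I_2\setminus\{j\}$, it is at most $-pD$.

For $l\notin I_1$, we have $\omega_{li}=P(l\in Y)\ge\omega_{lj}$, so the second term is nonpositive. For each of the $s-1$ labels in $I_1\setminus\{i\}$, the second term equals $pD$.

The total change is therefore at most $pD(s-ks)\le0$. This contradicts the uniqueness of the minimizer and proves the claim.

Consequently, for each $\nu$, the minimizer is sorted by a ranking that places $I_2$ before $I_1$. The risks of these minimizers tend to $R^*(P)$ as $\nu\to\infty$. One of these rankings occurs for infinitely many $\nu$, and it is admissible. Step 1 completes the proof. ∎

### B.3 Proof of Corollaries 3 and 4

*Proof of Corollary 3.* The two attainable bounds are given by Corollary 1. For the lower bound on the ratio, Theorem 3 gives

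$$
\mathrm{Ratio}(L)\ge\frac{sK\,H_K}{(2\sqrt c+\sqrt{3KH_c})^2}.
$$

Take $K=\lceil c/\ln^2c\rceil$ for large $c$. Then $sK=(1-o(1))c$, $KH_c=o(c)$ and $H_K=(1-o(1))\ln c$, which gives the claim.

The upper bound on $\Gamma_L(a)$ is trivial for $a>1/2$. For $H_c^2/c\le a\le1/2$, let $K$ be the largest integer with $H_K/(2K)\ge a$. The sequence $H_K/K$ is decreasing and $H_c/(2c)<a$, so $K<c$. Hence $K\le H_c/(2a)\le c/(2H_c)$ and $sK\ge c/2$. Theorem 3 now gives

$$
\Gamma_L(a)\le\frac{(2+\sqrt{3/2})^2}{K}\le\frac{11}K .
$$

By the maximality of $K$, we have $1/K\le2/(K+1)<4a/H_{K+1}$ and $K+1>1/(2a)$. The latter implies $H_{K+1}\ge\max\{1,\ln(1/(2a))\}\ge\frac13\ln(e/a)$. Therefore $\Gamma_L(a)\le132a/\ln(e/a)$. ∎

*Proof of Corollary 4.* For large $c$, Theorem 4 with $k=\lfloor(c/(4H_c))^{1/4}\rfloor$ gives $\mathrm{Ratio}(L)\ge k/39$.

The bound on $\Gamma_L(a)$ is trivial for $a>1/64$. Otherwise, take $k=\lfloor a^{-1/2}\rfloor\ge8$. Then $4k^4H_c\le4H_c/a^2\le c$ and $k^{-2}\ge a$. Theorem 4 gives

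$$
\Gamma_L(a)\le39k^{-3}\le39(9/8)^3a^{3/2}\le512\,a^{3/2}. \qquad ∎
$$
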